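\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\Pw}{\mathcal{P}_\mathrm{w}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}

\title{Completeness forces the quantum probability metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The quantum probability metric (QPM) compares two distributions through the trace distance $Q$ between their kernel density operators. Unlike Maximum Mean Discrepancy (MMD), it is complete for every admissible kernel. Here we prove a converse. Consider any continuous distance $D$ that is computed from Gram matrices and does not increase under mixing. We show that $D$ shares the completeness of the QPM if and only if $D\geq c\,Q/\log(e/Q)$, with $c>0$ independent of the kernel, the dimension and the measures. The logarithm is sharp. The QPM is therefore the weakest complete kernel distance, and quantum states and observables can be recovered from axioms that mention neither. No classical randomized encoding, compared in total variation, can take its place: in dimension $n$, a Lipschitz encoding loses a factor of order $n^{1/4}$, and this exponent is optimal. When Gram matrices are replaced by arbitrary distance matrices, the same axioms leave only the Wasserstein metric, up to uniform equivalence. Thus the QPM has the role for kernels that optimal transport has for metric spaces.
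\end{abstract}

Which formulas turn a kernel into a complete metric on probability measures? Let $X$ be a Polish space, and let $\Pw(X)$ be its Borel probability measures with the weak topology. A continuous normalized kernel has the form $k(x,y)=\langle\phi(x)|\phi(y)\rangle$, where the feature map $\phi$ takes values in the unit sphere $\Sph$ of a separable, infinite-dimensional Hilbert space $\mathcal{H}$, real or complex. Each measure on $X$ then has an image on $\Sph$. MMD compares the mean vectors of these images \cite{Gretton}. The QPM compares their density operators:
$$ \hat\mu=\int_\Sph |x\rangle\langle x|\,d\mu(x),\qquad Q(\mu,\nu)=\tfrac12\|\hat\mu-\hat\nu\|_1 . $$

Call $\phi$ \textit{admissible} if $x\mapsto|\phi(x)\rangle\langle\phi(x)|$ is a closed embedding into the trace class and distinct measures on $X$ have distinct density operators. McCarty \cite{McCarty} proved that the QPM completely metrizes $\Pw(X)$ for every admissible $\phi$, and that MMD never does so when $X$ is noncompact. He suggested that this gives an independent reason for the formalism of quantum mechanics. The same distance was introduced by Castellanos et al.\@ \cite{Castellanos}, who placed it between MMD and the 1-Wasserstein metric $W_1$; earlier relatives appear in \cite{Mroueh,Bach}.

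These results show that density operators and the trace norm are sufficient for completeness. We show that they are also necessary: every formula that is complete in the same generality controls the QPM.

\subsection*{Kernel distances}
A formula that accepts every normalized kernel amounts to a single function on pairs of measures on $\Sph$. We define a \textit{kernel distance} to be a pseudometric $D$ on $\Pw(\Sph)$ with three properties.
\begin{enumerate}
\item \textit{Kernel trick.} $D$ is unchanged when one unitary (or orthogonal) map is applied to both measures. For finitely supported measures, this says that $D$ depends only on the weights and the Gram matrix.
\item \textit{Mixing.} For $0\leq p\leq1$,
$$ D\big(p\mu+(1-p)\mu',\,p\nu+(1-p)\nu'\big)\leq\max\{D(\mu,\nu),D(\mu',\nu')\}. $$
\item \textit{Continuity.} If $\mu_n\to\mu$ weakly, then $D(\mu_n,\mu)\to0$.
\end{enumerate}
The class contains MMD, all Schatten distances between density operators, and the Bures distance. It contains the $p$-Wasserstein ($1\le p<\infty$), max-sliced Wasserstein and Prokhorov metrics in feature space. It also contains every integral probability metric (IPM) whose witness class is unitarily invariant, uniformly bounded and uniformly equicontinuous. Nothing requires $D$ to come from a norm or to depend on finitely many moments.

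A feature map gives the distance $D_\phi(\mu,\nu)=D(\phi_*\mu,\phi_*\nu)$ on $\Pw(X)$. We call $D$ \textit{complete} if $D_\phi$ completely metrizes $\Pw(X)$ for every admissible $\phi$. In this language, McCarty's theorem says that $Q$ is complete.

\subsection*{The weakest complete distance}
Completeness turns out to depend on a single number. For a finite-dimensional subspace $V$, let $\sigma_V$ be the uniform measure on its unit sphere. Put
$$ \kappa_n=D(\sigma_V,\sigma_{V'})\quad\text{for }V\perp V'\text{ of dimension }n,\qquad \kappa(D)=\inf_n\kappa_n . $$
So $\kappa(D)>0$ means that $D$ keeps two orthogonal clouds of points apart as their dimension grows. Write $\psi(t)=t/\log(e/t)$ for $0<t\leq1$, and $\psi(0)=0$. Our main result is proved in SI Appendix, \ref{main-proof}:

\begin{theorem}\label{main}
For a kernel distance $D$, the following are equivalent:
\begin{enumerate}
\item[(a)] $D$ is complete;
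\item[(b)] every $D$-Cauchy sequence of measures on $\Sph$ is tight;
\item[(c)] $\kappa(D)>0$;
\item[(d)] for some $c>0$, $D(\mu,\nu)\geq c\,\psi\big(Q(\mu,\nu)\big)$ for all $\mu,\nu$.
\end{enumerate}
\end{theorem}

The substantial implication is from (c) to (d): a distance that separates this one family of pairs detects everything that the QPM detects. To prove it, we show that rotations and mixing can simulate any two-outcome quantum measurement. We then amplify a small bias in the outcome until it carries one orthogonal cloud to the other. The amplification costs a logarithm, which cannot be avoided even for IPMs (SI Appendix, \ref{sharp-proof}):

\begin{theorem}\label{sharp}
There is a complete kernel distance $D_*$ that is an IPM and satisfies $D_*\leq56\,\psi(Q)$ along a sequence of pairs with $0<Q\to0$.
\end{theorem}

Condition (c) is easy to test. It fails for MMD with any continuous kernel that is a function of $\langle x|y\rangle$, for max-sliced Wasserstein distances, and for Schatten distances with $p>1$. It holds for the Bures, Wasserstein and Prokhorov distances. Theorem \ref{main} is false without the kernel trick, and false without mixing; examples follow its proof. It concerns formulas that serve all admissible kernels, and makes no claim about a metric designed for one kernel on one $\mathbb{R}^n$.

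The closest earlier results start from density operators. It is classical that a unitarily invariant norm in which rank-$n$ projections have norm at least $cn$ is equivalent to the trace norm \cite{GohbergKrein}. This covers the case where $D$ is already known to be a norm of $\hat\mu-\hat\nu$. Regula \cite{Regula} characterized the trace distance as the only metric on quantum states that extends total variation and contracts under all quantum channels. We assume neither that $D$ is a function of density operators nor that it contracts under channels.

\subsection*{States, observables and samples}
Say that $D$ \textit{controls} $D'$ if $D(\mu_n,\nu_n)\to0$ always implies $D'(\mu_n,\nu_n)\to0$. Two distances are \textit{uniformly equivalent} if each controls the other. Theorem \ref{main} shows that the complete kernel distances have a least element in this order, namely $Q$. The quantum notions can therefore be defined from the axioms (SI Appendix, \ref{main-proof}):

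\begin{corollary}\label{born}
Two measures on $\Sph$ have the same density operator if and only if some complete kernel distance between them is zero. A bounded continuous $f:\Sph\to\mathbb{R}$ has an expected value that is uniformly continuous in every complete kernel distance if and only if $f(x)=\langle x|\hat F|x\rangle$ for a bounded self-adjoint $\hat F$.
\end{corollary}

The trace distance appears even when no kernel has been chosen. Suppose a rotation-invariant metric with the mixing property completely metrizes $\Pw(\mathcal{H})$. Its restriction to $\Pw(\Sph)$ satisfies (b), so it controls the trace distance between second-moment operators there.

Theorem \ref{main} also gives the statistical price of completeness. An error $\Delta\leq c$ in a complete kernel distance implies an error of at most $(\Delta/c)\log(ec/\Delta)$ in the QPM. Up to this logarithm, the QPM is the easiest complete kernel distance in which to learn, for every kernel, distribution and estimator. In particular, the slow convergence of empirical QPMs under slow spectral decay is shared by all complete alternatives:

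\begin{corollary}\label{samples}
Let $D$ be complete, with $c$ as in (d), and let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of $\hat\mu$. Every $\nu$ supported on $n$ points has $D(\mu,\nu)\geq c\,\psi\big(\sum_{j>n}\lambda_j\big)$.
\end{corollary}

\subsection*{No classical substitute}
The commutative counterpart of the trace class is $L^1$. A classical version of the QPM would encode each feature vector $x$ as a probability density $P_x$, for instance by adding noise or by hashing, and would compare the mixtures $P_\mu=\int P_x\,d\mu(x)$ in total variation. We allow any map $x\mapsto P_x$ into any real $L^1$ space, with no symmetry, and call $\|P_\mu-P_\nu\|_{L^1}$ a \textit{classical distance}. Combining Theorem \ref{main} with the hidden matching theorem of Gavinsky et al.\@ \cite{GKKRW} gives (SI Appendix, \ref{classical-proof}):

\begin{theorem}\label{classical}
No complete kernel distance is uniformly equivalent to a classical distance, even on finitely supported measures.
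\end{theorem}

The gap is quantitative. For every 1-Lipschitz encoding of the unit sphere of $\mathbb{R}^n$, $n\ge4$, some pair with $Q=1/4$ has classical distance $O(n^{-1/4})$. A rescaled Gaussian encoding shows that this order is optimal.

\subsection*{Replacing the kernel with a metric}
The same question can be asked of formulas whose input is an arbitrary distance matrix. A \textit{metric rule} assigns a pseudometric $D_X$ on $\Pw(X)$ to every complete separable metric space $X$ of diameter at most one. We require mixing and continuity, and we require isometric embeddings $X\to Y$ to carry $D_X$ to $D_Y$. The rule is \textit{complete} if every $D_X$ completely metrizes $\Pw(X)$. Here the axioms leave just one possibility (SI Appendix, \ref{transport-proof}):

\begin{theorem}\label{transport}
A metric rule is complete if and only if $D_X\geq c\,W_1$ for some $c>0$ independent of $X$. Every complete metric rule is uniformly equivalent to $W_1$.
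\end{theorem}

Restricting the input to Gram matrices is what makes room for a complete distance weaker than optimal transport. Every complete kernel distance lies, in the order of control, between $Q$ and the Wasserstein metric of the feature space, and both endpoints are attained.

\subsection*{Future work}
Hilbert spaces and general metric spaces each have a weakest complete distance. We do not know whether intermediate geometries, such as $\ell^1$ distance matrices, also have one. It would be useful to extend Theorem \ref{main} to divergences that lack a triangle inequality, and to determine whether the Gaussian QPM has a minimality property of its own among metrics on $\mathbb{R}^n$ whose constants do not depend on $n$.

\clearpage

\section*{SI Appendix, Materials and Methods}

\subsection{Proofs}

We use Prokhorov's theorem and the standard facts about $W_1$ on a bounded, complete, separable metric space \cite{Villani}: optimal couplings exist, $W_1$ is the IPM of the 1-Lipschitz functions, it completely metrizes the weak topology, and finitely supported measures are dense. On $\Sph$ the ground metric is $\|x-y\|$. Since $Q(\delta_x,\delta_y)=(1-|\langle x|y\rangle|^2)^{1/2}\leq\|x-y\|$, we have $Q\leq W_1$, and $Q$ is a kernel distance. The letter $C$ denotes absolute constants that may change between occurrences. For a signed measure, $\|\cdot\|$ is the total variation norm.

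\subsubsection{Theorem \ref{main}}\label{main-proof}
\emph{For a kernel distance $D$, these conditions are equivalent: (a) $D$ is complete; (b) $D$-Cauchy sequences are tight; (c) $\kappa(D)>0$; (d) $D\geq c\,\psi(Q)$ for some $c>0$.}

Three lemmas come first. Lemma \ref{basic} strengthens the axioms, Lemma \ref{measurement} reduces the problem to measures on an interval, and Lemma \ref{amplify} solves the problem there.

\begin{lemma}\label{basic}
(i) Let $D$ be a continuous pseudometric with the mixing property on $\Pw(X)$, with $X$ Polish. If a random pair of measures satisfies $D(\mu,\nu)\leq\Delta$ almost surely, then $D(\E\mu,\E\nu)\leq\Delta$.

(ii) Let $D$ be a kernel distance. For each $\epsilon>0$ there is $\eta>0$ such that $W_1(\mu,\nu)\leq\eta$ implies $D(\mu,\nu)\leq\epsilon$.
\end{lemma}

\begin{proof}
(i) The average of $n$ independent copies of the pair has distance at most $\Delta$, by mixing. Apply the strong law of large numbers to a countable convergence-determining family of bounded continuous functions. It shows that these averages converge weakly to $(\E\mu,\E\nu)$ almost surely. Continuity gives the claim.

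(ii) Let $Z$ be the unit sphere of a four-dimensional subspace. On the compact space $\Pw(Z)^2$, the function $D$ is continuous and vanishes on the diagonal. Hence there is $h\in(0,1)$ such that $D\leq\epsilon$ for all pairs on $Z$ with $W_1\leq3h$. By unitary invariance, the same holds for every pair whose joint support has at most four points.

Suppose $W_1(\mu,\nu)\leq\eta:=h^2$. An optimal coupling moves a mass $p\leq h$ by a distance greater than $h$. Draw $(x,y)$ from the coupling conditioned on distance at most $h$. Draw $(x',y')$ from the coupling conditioned on distance greater than $h$, or arbitrarily if $p=0$. The random pair
$$ \big((1-p)\delta_x+p\delta_{x'},\ (1-p)\delta_y+p\delta_{y'}\big) $$
has $W_1\leq h+2p\leq3h$ and has mean $(\mu,\nu)$. Now apply (i).
\end{proof}

Fix orthogonal $n$-dimensional subspaces $V,V'$, and independent vectors $v\sim\sigma_V$ and $v'\sim\sigma_{V'}$. For $t\in[0,1]$, let $\sigma_t$ be the law of $\sqrt t\,v+\sqrt{1-t}\,v'$. For a probability measure $\alpha$ on $[0,1]$, let $\sigma_\alpha=\int\sigma_t\,d\alpha(t)$. Using the same $v,v'$ for two parameters $s,t$ gives points at distance at most $\sqrt{2|s-t|}$. By Jensen's inequality,
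\begin{equation}\label{holder}
W_1(\sigma_\alpha,\sigma_\beta)\leq\sqrt{2\,W_1(\alpha,\beta)}\qquad\text{for every }n.
\end{equation}
The next lemma combines two standard tools of quantum information, Naimark dilation and twirling \cite{Watrous}.

\begin{lemma}\label{measurement}
Let $\mu,\nu$ be supported on the unit sphere of an $n$-dimensional subspace $E$, and let $0\leq\hat A\leq\hat I$ be an operator on $E$. Let $\alpha,\beta$ be the laws of $\langle x|\hat A|x\rangle$ under $\mu,\nu$. Then $D(\sigma_\alpha,\sigma_\beta)\leq D(\mu,\nu)$ for every kernel distance $D$.
\end{lemma}

\begin{proof}
Take independent Haar-distributed linear isometries $\hat U:E\to V$ and $\hat U':E\to V'$, and set
$$ \hat J=\hat U\hat A^{1/2}+\hat U'(\hat I-\hat A)^{1/2}. $$
Because $V\perp V'$, this is a linear isometry from $E$ into $\mathcal{H}$. It extends to a unitary map of $\mathcal{H}$, so $D(\hat J_*\mu,\hat J_*\nu)=D(\mu,\nu)$. For a fixed unit vector $x\in E$, the random vector $\hat Jx$ has law $\sigma_t$ with $t=\langle x|\hat A|x\rangle$. Thus $\E\hat J_*\mu=\sigma_\alpha$ and $\E\hat J_*\nu=\sigma_\beta$, and Lemma \ref{basic}(i) applies.
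\end{proof}

We will know only that $\alpha$ and $\beta$ have slightly different means. Their higher moments may differ by much more. The following lemma cancels the higher moments by combining rescaled copies of the pair.

\begin{lemma}\label{amplify}
Let $d$ be a continuous pseudometric with the mixing property on $\Pw([0,1])$. Suppose that $\int t\,d(\alpha-\beta)(t)=\epsilon>0$, and that
$$ d(g_*\alpha,g_*\beta)\leq\Delta\quad\text{for every affine }g:[0,1]\to[0,1]. $$
Then for each $0<r\leq1/8$ there are probability measures $\gamma_0,\gamma_1$ on $[0,1]$ with $W_1(\gamma_0,\delta_0)\leq3r$, $W_1(\gamma_1,\delta_1)\leq3r$, and
$$ d(\gamma_0,\gamma_1)\leq\frac{C}{r^2\epsilon}\log\Big(\frac{e}{r\epsilon}\Big)\,\Delta . $$
\end{lemma}

\begin{proof}
Let $N\geq2$ be the least integer with
\begin{equation}\label{N}
N2^{-N}\leq r^2\epsilon/24 .
\end{equation}
Since $\epsilon\leq1$, we have $N\leq C\log(e/(r\epsilon))$.

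\textit{A smooth cutoff.} We use the iterated box construction from \cite{Hormander}. Let $\theta$ be the density of a sum of $N$ independent uniform variables on $[-r/N,r/N]$. Let $\theta_0$ and $\theta_1$ be its translates centered at $2r$ and $1-2r$. The function $u=\mathbf{1}_{[2r,1-2r]}*\theta$ takes values in $[0,1]$, is supported in $[r,1-r]$, and has $u'=\theta_0-\theta_1$. The derivative of each uniform density is a measure of total variation $N/r$, so $\|u^{(N)}\|_\infty\leq(N/r)^N$. Taylor's formula and $N!\geq(N/e)^N$ give, for all real $x$ and all $|y|\leq r/6$,
\begin{equation}\label{taylor}
\bigg|u(x-y)-\sum_{j<N}\frac{u^{(j)}(x)}{j!}(-y)^j\bigg|\leq\Big(\frac{e|y|}{r}\Big)^N\leq2^{-N}.
\end{equation}

\textit{Isolating the mean.} Bernstein's inequality \cite{DeVoreLorentz} states that a polynomial of degree less than $N$ satisfies $|p'(0)|\leq(6N/r)\max_{|b|\leq r/6}|p(b)|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\lambda$ on $[-r/6,r/6]$ such that
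$$ \|\lambda\|\leq 6N/r,\qquad \int p\,d\lambda=p'(0)\quad\text{whenever }\deg p<N . $$
For $a\in[r,1-r]$ and $|b|\leq r/6$, the map $t\mapsto a+bt$ sends $[0,1]$ into itself. Denote the images of $\alpha,\beta$ under this map by $\alpha_{a,b},\beta_{a,b}$. By hypothesis $d(\alpha_{a,b},\beta_{a,b})\leq\Delta$. Consider the signed measure
$$ h=\frac1\epsilon\iint u(a)\,(\alpha_{a,b}-\beta_{a,b})\,da\,d\lambda(b). $$
It is supported in $[0,1]$, has total mass zero, and has density
$$ h(x)=\frac1\epsilon\iint u(x-bt)\,d(\alpha-\beta)(t)\,d\lambda(b). $$
Insert eq.\@ \ref{taylor} with $y=bt$. Integration against $\lambda$ removes every term of the Taylor polynomial except $j=1$. That term contributes $-u'(x)$, by the definition of $\epsilon$. With eq.\@ \ref{N} we obtain
\begin{equation}\label{h-approx}
\|h-(\theta_1-\theta_0)\|_\infty\leq\frac1\epsilon\cdot2\cdot\frac{6N}{r}\cdot2^{-N}\leq\frac r2 .
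\end{equation}

\textit{A path of measures.} For $0\leq s\leq1$, let $\gamma_s$ be the measure on $[0,1]$ with density
$$ r+(1-r)(\theta_0+sh). $$
Its mass is one. Its density is at least $r/2$, by eq.\@ \ref{h-approx} and $(1-s)\theta_0+s\theta_1\geq0$. The endpoints satisfy
\begin{align*}
W_1(\gamma_0,\delta_0)&=\int x\,d\gamma_0\leq\frac r2+2r\leq3r,\\
W_1(\gamma_1,\delta_1)&=\int(1-x)\,d\gamma_1\leq\frac r2+2r+\frac r4\leq3r .
\end{align*}

\textit{The length of the path.} We cut the path into steps short enough to preserve positivity; a similar subdivision, on quantum states, is used in \cite{Regula}. Let $\lambda=\lambda_+-\lambda_-$ be the Jordan decomposition. Define
$$ h_+=\frac1\epsilon\int u(a)\left[\int\alpha_{a,b}\,d\lambda_+(b)+\int\beta_{a,b}\,d\lambda_-(b)\right]da, $$
and define $h_-$ by exchanging $\alpha$ and $\beta$. Then $h=h_+-h_-$. Since $0\leq u\leq1$, both measures have densities between $0$ and $\|\lambda\|/\epsilon\leq6N/(r\epsilon)$.

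Put $M=\lceil12N/(r^2\epsilon)\rceil$ and take $0\leq s\leq1-1/M$. The density of $h_-/M$ is at most $r/2$, so $R=\gamma_s-(1-r)h_-/M$ is a nonnegative measure. Moreover,
$$ \gamma_s=R+\frac{1-r}{M}\,h_-,\qquad \gamma_{s+1/M}=R+\frac{1-r}{M}\,h_+ . $$
These formulas express $(\gamma_s,\gamma_{s+1/M})$ as a mixture of three kinds of pairs: two copies of the normalization of $R$, the pairs $(\beta_{a,b},\alpha_{a,b})$, and the pairs $(\alpha_{a,b},\beta_{a,b})$. Each has distance at most $\Delta$. Lemma \ref{basic}(i) gives $d(\gamma_s,\gamma_{s+1/M})\leq\Delta$, and the triangle inequality gives $d(\gamma_0,\gamma_1)\leq M\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textit{(c) implies (d).} Write $\kappa=\kappa(D)$. By Lemma \ref{basic}(ii), choose $\eta$ so that $W_1\leq\eta$ implies $D\leq\kappa/4$. Set $r=\min\{1/8,\eta^2/6\}$. These numbers depend only on $D$.

First let $\mu,\nu$ be finitely supported, with $\epsilon=Q(\mu,\nu)>0$. Let $E$ be the span of their supports and $n$ its dimension. Let $\hat A$ be the projection onto the positive spectral subspace of $\hat\mu-\hat\nu$, and let $\alpha,\beta$ be the laws of $\langle x|\hat A|x\rangle$ under $\mu,\nu$. Because $\hat\mu-\hat\nu$ has trace zero,
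$$ \int t\,d(\alpha-\beta)(t)=\tr\big(\hat A(\hat\mu-\hat\nu)\big)=\epsilon . $$
Define $d(\gamma,\gamma')=D(\sigma_\gamma,\sigma_{\gamma'})$, using subspaces $V,V'$ of this dimension $n$. The map $\gamma\mapsto\sigma_\gamma$ is affine and continuous, so $d$ is continuous and has the mixing property.

If $g:[0,1]\to[0,1]$ is affine, then $0\leq g(\hat A)\leq\hat I$, and $\langle x|g(\hat A)|x\rangle=g(\langle x|\hat A|x\rangle)$ for unit vectors $x\in E$. Lemma \ref{measurement}, applied to $g(\hat A)$, shows that $d(g_*\alpha,g_*\beta)\leq D(\mu,\nu)$. So Lemma \ref{amplify} applies with $\Delta=D(\mu,\nu)$. By eq.\@ \ref{holder} and $\sqrt{6r}\leq\eta$, the resulting measures satisfy $d(\gamma_i,\delta_i)\leq\kappa/4$ for $i=0,1$. Therefore
$$ \kappa\leq\kappa_n=d(\delta_0,\delta_1)\leq\frac\kappa2+\frac{C}{r^2\epsilon}\log\Big(\frac e{r\epsilon}\Big)D(\mu,\nu). $$
Since $\log(e/(r\epsilon))\leq\log(e/r)\log(e/\epsilon)$, this is (d) with
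$$ c=\frac{\kappa\,r^2}{2C\log(e/r)}, $$
which does not depend on $n$. Both sides of (d) are weakly continuous, so it extends to all $\mu,\nu$.

\textit{(d) implies (b).} The function $\psi$ is an increasing homeomorphism of $[0,1]$. So if $(\mu_n)$ is $D$-Cauchy, then $(\hat\mu_n)$ converges in trace norm. We can therefore choose finite-rank projections $\hat P_j$ with
\begin{equation}\label{tails}
\sup_n\,\tr\big(\hat\mu_n(\hat I-\hat P_j)\big)\leq8^{-j}.
\end{equation}
The set $K_J=\{x\in\Sph:\|(\hat I-\hat P_j)x\|^2\leq2^{-j}\text{ for all }j\geq J\}$ is closed and totally bounded, hence compact. Markov's inequality gives $\mu_n(\Sph\setminus K_J)\leq\sum_{j\geq J}4^{-j}$ for every $n$.

\textit{(d) implies (a).} Let $\phi:X\to\Sph$ be admissible. By (d), $D_\phi$ separates measures. Suppose $(\mu_n)$ is $D_\phi$-Cauchy. By the previous step, $(\phi_*\mu_n)$ is tight. For compact $K\subset\Sph$, the points of $X$ whose projectors lie in $\{|y\rangle\langle y|:y\in K\}$ form a compact set, because the projector map is a closed embedding. This set contains $\phi^{-1}(K)$, so $(\mu_n)$ is tight.

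Every subsequence thus has a weakly convergent further subsequence. By continuity, its limit is also a $D_\phi$-limit, and hence the unique $D_\phi$-limit of the whole Cauchy sequence. It follows that $(\mu_n)$ converges to one measure both weakly and in $D_\phi$. This proves that $D_\phi$ is complete and that $D_\phi$-convergence implies weak convergence. The reverse implication is the continuity axiom.

\textit{If (c) fails, so do (a) and (b).} Suppose $V\perp V'$ both have dimension at least $n$. Then $(\sigma_V,\sigma_{V'})$ is the mean of $(\sigma_U,\sigma_{U'})$ over uniformly random $n$-dimensional subspaces $U\subseteq V$ and $U'\subseteq V'$. Lemma \ref{basic}(i) gives
\begin{equation}\label{monotone}
D(\sigma_V,\sigma_{V'})\leq\kappa_n .
\end{equation}
In particular $\kappa_n$ is nonincreasing, so $\kappa(D)=0$ means $\kappa_n\to0$. Choose mutually orthogonal subspaces $V_n$ of dimension $n$ whose closed span has infinite codimension. By eq.\@ \ref{monotone}, the sequence $(\sigma_{V_n})$ is $D$-Cauchy. Its supports are at mutual distance $\sqrt2$, so a compact set meets only finitely many of them. Thus (b) fails.

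For (a), choose finite sums $\sum_ip_{n,i}\delta_{v_{n,i}}$, with unit vectors $v_{n,i}\in V_n$, that are probability measures within $1/n$ of $\sigma_{V_n}$ in $W_1$. Choose orthonormal vectors $e_{n,i}$ perpendicular to all the $V_m$. Let $X$ be the countable set of index pairs, with the discrete topology, and define
$$ \phi(n,i)=\cos(1/n)\,v_{n,i}+\sin(1/n)\,e_{n,i}. $$
The projectors of these vectors are distinct, there are finitely many for each $n$, and those with different $n$ are orthogonal. So they form a closed discrete set. For a measure on $X$, the diagonal entry of its density operator at $e_{n,i}$ equals $\sin^2(1/n)$ times the mass of $(n,i)$. Hence $\phi$ is admissible.

The measures $\mu_n=\sum_ip_{n,i}\delta_{(n,i)}$ satisfy $W_1(\phi_*\mu_n,\sigma_{V_n})\leq2/n$. By Lemma \ref{basic}(ii), they form a $D_\phi$-Cauchy sequence. They have disjoint supports in a discrete space, so they have no weak limit. Thus (a) fails. The feature map $\phi$ does not depend on $D$, so this one kernel tests the completeness of every kernel distance.
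\end{proof}

\begin{proof}[Proof of Corollary \ref{born}]
If a complete $D$ vanishes on $(\mu,\nu)$, then $\hat\mu=\hat\nu$ by (d). For the converse take $D=Q$, which is complete.

If $f(x)=\langle x|\hat F|x\rangle$, then $|\int f\,d(\mu-\nu)|\leq2\|\hat F\|\,Q(\mu,\nu)$, and (d) gives uniform continuity in every complete $D$. Conversely, uniform continuity in $Q$ implies that $\int f\,d\mu$ depends only on $\hat\mu$. Suppose a finite real combination $\sum_ic_i|x_i\rangle\langle x_i|$ vanishes. Taking the trace gives $\sum_ic_i=0$. Normalizing the positive and negative coefficients to probability measures then gives $\sum_ic_if(x_i)=0$. So
$$ \sum_ic_i|x_i\rangle\langle x_i|\ \longmapsto\ \sum_ic_if(x_i) $$
is a well-defined linear functional on self-adjoint finite-rank operators. Evaluating it on a spectral decomposition bounds it by $\sup|f|$ times the trace norm. By trace duality, it is represented by a bounded self-adjoint $\hat F$.
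\end{proof}

\begin{proof}[Proof of Corollary \ref{samples}]
Let $\hat P$ project onto the span of the support of $\nu$. Its rank is at most $n$, so
$$ Q(\mu,\nu)\geq\tr\big((\hat I-\hat P)(\hat\mu-\hat\nu)\big)=1-\tr(\hat P\hat\mu)\geq\sum_{j>n}\lambda_j . $$
The claim follows from (d).
\end{proof}

Two examples show that the first two axioms are needed. Fix an orthonormal basis $(e_i)$, write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and set
\begin{align*}
D_1(\mu,\nu)&=\|\hat\mu-\hat\nu\|_2+\sum_i\big|\langle e_i|(\hat\mu-\hat\nu)|e_i\rangle\big|,\\
D_2(\mu,\nu)&=\|\hat\mu-\hat\nu\|_2+\sum_j\big|\lambda_j(\hat\mu)-\lambda_j(\hat\nu)\big|.
\end{align*}
Both are at most $4Q$, so both are continuous. The first has the mixing property, and the second is unitarily invariant. A Cauchy sequence for either has density operators that converge in Hilbert--Schmidt norm. The limit has trace one, because the diagonals or the spectra converge in $\ell^1$. This is enough for eq.\@ \ref{tails}, so the proofs of (a) and (b) above apply to both. Yet (c) and (d) fail. If $V$ and $V'$ are spanned by $e_{2i-1}+e_{2i}$ and by $e_{2i-1}-e_{2i}$ for $i\leq n$, then the pair $(\sigma_V,\sigma_{V'})$ has $Q=1$ and $D_1=D_2=\sqrt{2/n}$.

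\subsubsection{Theorem \ref{sharp}}\label{sharp-proof}
\emph{There is a complete kernel distance $D_*$ that is an IPM and satisfies $D_*\leq56\,\psi(Q)$ along a sequence of pairs with $0<Q\to0$.}

The example rests on a signed measure whose first moment is much larger than its integral against any of the functions $1/(1-bs)$ with $|b|\le1/2$.

\begin{lemma}\label{moments}
For each integer $K\geq2$ there is a signed measure $m$ on $[-1,1]$ with $\|m\|\leq1$, total mass zero, $\int s\,dm(s)=Ke^{-6K}$, and
$$ \left|\int\frac{dm(s)}{1-bs}\right|\leq3e^{-6K}\qquad\text{for }-\tfrac12\leq b\leq\tfrac12 . $$
\end{lemma}

\begin{proof}
Write $\sin(Kb)=\sum_jc_jb^j$, so that $|c_j|\leq K^j/j!$. Let $p(s)=\sum_jp_js^j$ have degree at most $9K$ and satisfy $|p|\leq1$ on $[-1,1]$. Bernstein's growth estimate \cite{DeVoreLorentz} gives, for complex $z$,
$$ |p(z)|\leq\big(|z|+\sqrt{1+|z|^2}\big)^{9K}\leq e^{9K|z|}. $$
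Cauchy's estimate on $|z|=1/3$ yields $|p_j|\leq3^je^{3K}$, and so $|\sum_jc_jp_j|\leq e^{6K}$. By the Hahn--Banach and Riesz theorems, there is a signed measure with $\|m\|\leq1$ whose moments are $m_j=e^{-6K}c_j$ for $j\leq9K$. In particular, $m_0=0$ and $m_1=Ke^{-6K}$.

For $j>9K$ we have $|m_j|\leq1$ and $|c_j|\leq(eK/j)^j\leq1$. Expanding $1/(1-bs)$ as a geometric series gives
$$ \left|\int\frac{dm(s)}{1-bs}-e^{-6K}\sin(Kb)\right|\leq2\sum_{j>9K}2^{-j}=2\cdot2^{-9K}\leq2e^{-6K}. $$
The bound $|\sin(Kb)|\leq1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $D_*$ be the IPM with witness functions
$$ f_A(x)=\frac1{2-\langle x|\hat A|x\rangle},\qquad \hat A\text{ self-adjoint},\ \|\hat A\|\leq1 . $$
This class is unitarily invariant and consists of 2-Lipschitz functions, so $D_*$ is a kernel distance. Let $\hat P_V,\hat P_{V'}$ be the projections onto $V,V'$. The choice $\hat A=\hat P_V-\hat P_{V'}$ shows that $\kappa(D_*)\geq2/3$. By Theorem \ref{main}, $D_*$ is complete.

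Take $m$ from Lemma \ref{moments}. Its positive and negative parts have equal mass, at most $1/2$. Adding a common point mass writes $m$ as a difference of probability measures. Let $\alpha,\beta$ be their images under $t=(1+s)/2$. The density operator of $\sigma_t$ is $(t\hat P_V+(1-t)\hat P_{V'})/n$, so in every dimension $n$,
$$ Q(\sigma_\alpha,\sigma_\beta)=\tfrac12Ke^{-6K}. $$

Fix $\hat A$, and put $a_V=\tr(\hat A\hat P_V)/n$ and $a_{V'}=\tr(\hat A\hat P_{V'})/n$. For $x\sim\sigma_t$,
$$ \langle x|\hat A|x\rangle=t\langle v|\hat A|v\rangle+(1-t)\langle v'|\hat A|v'\rangle+2\sqrt{t(1-t)}\;\Re\langle v|\hat A|v'\rangle . $$
The two diagonal brackets have variance at most $2/n$. The cross bracket has mean zero and second moment at most $1/n$. So $\langle x|\hat A|x\rangle$ has standard deviation at most $3/\sqrt n$. Its mean is $a+bs$, where $a=(a_V+a_{V'})/2$ and $b=(a_V-a_{V'})/2$.

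Since $|a|+|b|\leq1$, we have $2-a\geq\max\{1,2|b|\}$. The function $y\mapsto1/(2-y)$ is 1-Lipschitz on $[-1,1]$. Lemma \ref{moments}, with parameter $b/(2-a)$, therefore gives
$$ \left|\int f_A\,d(\sigma_\alpha-\sigma_\beta)\right|\leq\left|\int\frac{dm(s)}{2-a-bs}\right|+\frac3{\sqrt n}\leq3e^{-6K}+\frac3{\sqrt n}. $$
This bound is uniform in $\hat A$. For $n\geq9e^{12K}$, the pair thus has $D_*\leq4e^{-6K}=8Q/K$. It also has $\log(e/Q)\leq1+6K\leq7K$, so $D_*\leq56\,\psi(Q)$. Letting $K\to\infty$ gives the required sequence.
\end{proof}

\subsubsection{Theorem \ref{classical}}\label{classical-proof}
\emph{No complete kernel distance is uniformly equivalent to a classical distance, even on finitely supported measures.}

We quote two facts about the cube $\{-1,1\}^n$, with $n$ divisible by 4. Let $A$ be a subset of density $a\in(0,1/2]$.
\begin{enumerate}
\item \textit{Hidden matching} (Theorem 1 of \cite{GKKRW}, with $n/4$ edges). Let $M$ be a uniformly random collection of $n/4$ disjoint pairs of coordinates. Let $p_M$ be the law of $(x_ix_j)_{\{i,j\}\in M}$ for $x$ uniform in $A$, and let $U$ be uniform on $\{-1,1\}^{M}$. Then
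$$ \E_M\|p_M-U\|_{\ell^1}\leq C\log(1/a)/\sqrt n . $$
\item \textit{Small-set expansion} (\cite{KKL}; Lemma 4 of \cite{GKKRW}). Let $x$ be uniform, and obtain $y$ by flipping each sign independently with probability $\tau/2$, where $0\leq\tau\leq1$. Then
$$ \Pr(x\in A,\ y\in A)\leq a^{2/(2-\tau)}\leq a^{1+\tau/2}. $$
\end{enumerate}
At $\tau=n^{-1/2}$ these bounds match for sets of every size, which gives a Poincar\'e inequality for $L^1$-valued maps. Khot and Naor \cite{KhotNaor} used Fourier inequalities on the cube in a similar way to obstruct embeddings of $W_1$ into $L^1$.

\begin{lemma}\label{matching}
Let $n$ be divisible by 4. Let $P$ map the unit sphere of $\mathbb{R}^n$ into $L^1$, with $\|P_x-P_y\|_{L^1}\leq\omega(\|x-y\|)$ for a nonnegative, nondecreasing, concave $\omega$. Then there are finitely supported $\mu,\nu$ with
$$ Q(\mu,\nu)=\tfrac14,\qquad\|P_\mu-P_\nu\|_{L^1}\leq C\,\omega(n^{-1/4}). $$
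Conversely, there is a 1-Lipschitz $P$ with $\|P_\mu-P_\nu\|_{L^1}\geq\frac27\,n^{-1/4}\,Q(\mu,\nu)^2$ for all $\mu,\nu$.
\end{lemma}

\begin{proof}
Identify a vertex $x$ of the cube with the unit vector $x/\sqrt n$. Let $\nu$ be uniform on the cube. Let $\mu_{M,x}$ be uniform on the vertices $z$ with $z_iz_j=x_ix_j$ for every $\{i,j\}\in M$. Then
$$ \hat\mu_{M,x}-\hat\nu=\frac1n\sum_{\{i,j\}\in M}x_ix_j\big(|e_i\rangle\langle e_j|+|e_j\rangle\langle e_i|\big). $$
This operator has $n/2$ nonzero eigenvalues, each $\pm1/n$. So $Q(\mu_{M,x},\nu)=1/4$.

Set $\tau=n^{-1/2}$, and let $(x,y)$ be the random pair in the second fact, independent of $M$. We claim that every real function $f$ on the cube satisfies
\begin{equation}\label{poincare}
\E_{M,x}\left|\int f\,d(\mu_{M,x}-\nu)\right|\leq C\,\E\,|f(x)-f(y)| .
\end{equation}
Write $f=\min f+\int_{\min f}^{\max f}\mathbf{1}_{\{f>s\}}\,ds$. The left side is subadditive in this decomposition, the right side is additive, and both ignore constants. So it suffices to treat $f=\mathbf{1}_A$. Passing to the complement if necessary, assume that $A$ has density $a\in(0,1/2]$, and put $L=\log(1/a)$.

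The left side of eq.\@ \ref{poincare} equals $a\,\E_M\|p_M-U\|_{\ell^1}$. By the first fact and the trivial bound $\|p_M-U\|_{\ell^1}\leq2$, it is at most $Ca\min\{1,\tau L\}$. By the second fact,
$$ \E\,|f(x)-f(y)|\geq2a\big(1-e^{-\tau L/2}\big)\geq\tfrac12\,a\min\{1,\tau L\}. $$
This proves the claim.

Apply eq.\@ \ref{poincare} to $f(x)=P_x(\xi)$, and integrate over the points $\xi$ of the underlying measure space. As unit vectors, $x$ and $y$ satisfy $\E\|x-y\|^2=2\tau$. Concavity of $\omega$ gives
$$ \E_{M,x}\|P_{\mu_{M,x}}-P_\nu\|_{L^1}\leq C\,\omega(\sqrt{2\tau})\leq\sqrt2\,C\,\omega(n^{-1/4}). $$
Some choice of $M$ and $x$ does at least as well as this average.

For the converse, let $s=n^{1/4}$, and let $G_x$ be the Gaussian density with mean $sx$ and identity covariance. Then $\|G_x-G_y\|_{L^1}\leq s\|x-y\|$, so $P_x=G_x/s$ is 1-Lipschitz. Given $\mu,\nu$, put $\hat A=\mathrm{sign}(\hat\mu-\hat\nu)$ and $Z(\xi)=(\langle\xi|\hat A|\xi\rangle-\tr\,\hat A)/s^2$. Under $G_x$, this function has mean $\langle x|\hat A|x\rangle$ and second moment at most $1+4/s^2+2n/s^4\leq7$. By the Cauchy--Schwarz inequality,
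$$ 2Q(\mu,\nu)=\int Z\,(G_\mu-G_\nu)\,d\xi\leq\big(14\,\|G_\mu-G_\nu\|_{L^1}\big)^{1/2}. $$
Squaring and dividing by $14s$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classical}]
Suppose a complete kernel distance $D$ is uniformly equivalent to the classical distance of some $P:\Sph\to L^1$. By Lemma \ref{basic}(ii), applied to point masses, $P$ is uniformly continuous. It is then bounded, since any two points of $\Sph$ are joined by an arc of length at most $\pi$. Its modulus of continuity therefore has a nondecreasing concave majorant $\omega$ with $\omega(t)\to0$ as $t\to0$.

The sphere $\Sph$ contains the unit sphere of each $\mathbb{R}^n$. Lemma \ref{matching} gives a sequence of pairs with $Q=1/4$ whose classical distances tend to zero. Along this sequence $D\geq c\,\psi(1/4)$ by Theorem \ref{main}, contradicting uniform equivalence.
\end{proof}

\subsubsection{Theorem \ref{transport}}\label{transport-proof}
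\emph{A metric rule is complete if and only if $D_X\geq c\,W_1$ for some $c>0$ independent of $X$. Every complete metric rule is uniformly equivalent to $W_1$.}

The argument parallels that of Theorem \ref{main}. Translations of a torus replace rotations. All 1-Lipschitz maps of the interval are now available in place of affine ones, and this removes the logarithm.

\begin{proof}
Any space of at most four points and diameter at most one embeds isometrically in $[0,1]^4$ with the maximum metric, by listing the distances to its points. Taking this cube as $Z$ proves Lemma \ref{basic}(ii) for metric rules, with $\eta$ independent of $X$. Thus $W_1$ controls every metric rule. If also $D_X\geq c\,W_1$, then the two are uniformly equivalent, and the rule is complete. It remains to derive this lower bound from completeness.

\textit{The separation constant.} Give $\mathbb{T}=\mathbb{R}/2\mathbb{Z}$ the arc-length metric, which has diameter one, and give all products the maximum metric. Let $m_n$ be the Haar probability measure on $\mathbb{T}^n$. For measures on $[0,1]$, define
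$$ d_n(\alpha,\beta)=D_{[0,1]\times\mathbb{T}^n}(\alpha\otimes m_n,\ \beta\otimes m_n),\qquad\kappa_n=d_n(\delta_0,\delta_1). $$
For $n'>n$, the measure $m_{n'}$ is the average of copies of $m_n$ on the slices $\mathbb{T}^n\times\{\vartheta\}$. Lemma \ref{basic}(i) therefore gives $\kappa_{n'}\leq\kappa_n$.

Let $Y$ be the disjoint union of the tori $\mathbb{T}^n$, with distance one between different components. The component $\mathbb{T}^n$ and any one slice of $\mathbb{T}^{n'}$ together form an isometric copy of $\{0,1\}\times\mathbb{T}^n$. The same averaging gives $D_Y(m_n,m_{n'})\leq\kappa_n$. The sequence $(m_n)$ is not tight in $Y$, so by completeness it is not Cauchy. Hence $\kappa:=\inf_n\kappa_n>0$. Choose $0<r\leq1/4$ so that $W_1\leq2r$ implies $D_X\leq\kappa/4$ in every $X$.

\textit{Reduction to the interval.} Let $\mu,\nu$ be supported on points $z_1,\ldots,z_n$ of a space $(X,\rho)$. Put $\Delta=D_X(\mu,\nu)$, and assume $\epsilon=W_1(\mu,\nu)>0$. Choose a 1-Lipschitz function $f$ on these points, with values in $[0,1]$, such that $\int f\,d(\mu-\nu)=\epsilon$. Let $\alpha=f_*\mu$ and $\beta=f_*\nu$, with means $\bar\alpha$ and $\bar\beta=\bar\alpha-\epsilon$.

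For any 1-Lipschitz $g:[0,1]\to[0,1]$ and any $\vartheta\in\mathbb{T}^n$, the map
$$ z\longmapsto\big(g(f(z)),\ \rho(z,z_1)+\vartheta_1,\ \ldots,\ \rho(z,z_n)+\vartheta_n\big) $$
embeds $\{z_1,\ldots,z_n\}$ isometrically in $[0,1]\times\mathbb{T}^n$. Averaging over $\vartheta\sim m_n$ gives
\begin{equation}\label{lipschitz-images}
d_n(g_*\alpha,g_*\beta)\leq\Delta .
\end{equation}

\textit{Amplification.} For $s\in[0,1]$, set
$$ \gamma_s=r\,\mathrm{Leb}_{[0,1]}+(1-r)\big((1-s)\delta_0+s\delta_1\big). $$
This is the law of $q_s(a)$ for $a$ uniform in $[0,1]$, where $q_s(a)$ is the number $\big(a-(1-r)(1-s)\big)/r$ clipped to $[0,1]$. If $0\leq b\leq r$ and $0\leq s\leq1-b$, then $g(t)=q_{s+bt}(a)$ is 1-Lipschitz for each $a$. Average eq.\@ \ref{lipschitz-images} over $a$. Since $\gamma_s$ is affine in $s$, we obtain
$$ d_n\big(\gamma_{s+b\bar\alpha},\gamma_{s+b\bar\beta}\big)\leq\Delta . $$
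Suppose $r\leq s_1\leq s_2\leq1-r$ and $s_2-s_1\leq r\epsilon$. The choice $b=(s_2-s_1)/\epsilon$ and $s=s_1-b\bar\beta$ is allowed, and gives $d_n(\gamma_{s_1},\gamma_{s_2})\leq\Delta$. At most $2/(r\epsilon)$ such steps lead from $\gamma_r$ to $\gamma_{1-r}$.

Finally, $W_1(\gamma_r,\delta_0)\leq2r$ and $W_1(\gamma_{1-r},\delta_1)\leq2r$. These bounds persist after taking products with $m_n$. By the choice of $r$,
$$ \kappa\leq d_n(\delta_0,\delta_1)\leq\frac\kappa2+\frac{2\Delta}{r\epsilon}. $$
Thus $D_X(\mu,\nu)\geq(\kappa r/4)\,W_1(\mu,\nu)$ for finitely supported measures, and by continuity for all measures.
\end{proof}

\end{document}
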